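\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathrm E}
\newcommand{\I}{\mathrm I}
\newcommand{\D}{\mathcal D}
\newcommand{\FF}{\mathbb F}
\newcommand{\KK}{\mathbb K}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bK}{\mathbf K}
\newcommand{\bX}{\mathbf X}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\begin{document}

\title{Testing mixture distributions under arbitrary heterogeneity:\\ exact size and optimal critical values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolmogorov-Smirnov and Cram\'er-von-Mises type tests for a weighted average of the distributions $F_1,\dots,F_n$ of independent random vectors are known to be of asymptotically exact size if $F_i$ converges to a continuous limit. Here the same statistics receive a critical value that keeps the level for every sample size and all $F_1,\dots,F_n$. The tests are consistent at the parametric rate. Outside degenerate cases they are asymptotically exact for convergent, slowly varying, almost periodic and zero entropy sequences, among others, without being told which case occurs. For equal weights, the critical value is asymptotically the smallest valid one, and this yields a necessary and sufficient condition for exactness. Some condition is unavoidable: a test which is exact under all small heterogeneities has local power at most twice its level. In particular, exactness and $\sqrt n$-consistency are compatible under the constraint $\sum_i\|F_{i+1}-F_i\|\le B_n$ if and only if $B_n=o(n)$. Hadamard differentiable functionals and a Monte-Carlo procedure are also treated.
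\end{abstract}

\section{Introduction}

Measurement errors whose distributions differ need not become alike as the sample grows. Instruments drift, are replaced, or are used in rotation. As a motivation, suppose that $X_i=Y_i+Z_i$ is observed, where the $Y_i$ are independent and uniform on $(0,\frac12)$ and the error $Z_i$ alternates between $0$ and $\frac12$. For even $n$, the average $\FF_n$ of the distribution functions $F_1,\dots,F_n$ of the data is uniform on $(0,1)$. The Kolmogorov-Smirnov statistic for this average converges in distribution to $\max(\|B_1\|,\|B_2\|)/\sqrt2$, with independent Brownian bridges $B_1,B_2$ and the supremum norm $\|\cdot\|$. At level $0.05$ the correct critical value is about $1.05$. The usual value $1.36$ gives a size of about $0.0025$. A user who knows the hypothetical average, but not the individual distributions, has to find the correct value from the data.

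\medskip
Gaigall \cite{gai} considered the hypothesis $\FF_n=G_n$ for a weighted average $\FF_n=\sum_i\alpha_{i,n}F_i$ of distribution functions on $\R^m$. His critical values are simulated from identically distributed observations with distribution function $G_n$. His main result (Theorem 1 with Corollaries 3 and 4) is that the tests are of asymptotically exact size and consistent, provided that
\begin{equation}\label{old}
F_i\to F,\qquad G_n\to G,\qquad \sqrt n\max_i\alpha_{i,n}\to0,\qquad n\sum_i\alpha_{i,n}^2\to\kappa<\infty,
\end{equation}
where the first two limits are uniform and $F,G$ are uniformly continuous. The heterogeneity is thus required to disappear. The present paper determines what can be achieved when it persists.

\medskip
Section \ref{gof} introduces a new critical value. By Theorem \ref{main}, it keeps the level in finite samples without any assumption, and it is asymptotically exact under each of three conditions, the first of which is already much weaker than (\ref{old}). Theorem \ref{opt} shows that it is asymptotically the smallest valid critical value, and Corollary \ref{iff} characterizes when it is exact. Theorem \ref{twice} and Corollary \ref{budget} give limits which apply to all tests. Section \ref{had} carries Theorem \ref{main} over to Hadamard differentiable functionals. The critical value is defined by an optimization problem for which no efficient algorithm is claimed. Section \ref{mc} therefore gives a simple resampling procedure which is asymptotically valid under arbitrary heterogeneity and exact under two of the three conditions.

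\medskip
It is classical that heterogeneity reduces the covariance of the empirical process, see Shorack \cite{sho} and Shorack and Wellner \cite[Chapter 25]{sw}. Bretagnolle \cite{bre} gave tail bounds which hold for all $F_i$ on the line but do not reflect this reduction. Liu \cite{liu} justified the ordinary bootstrap when the observations have essentially a common location. The closest recent work is that of Einmahl and He \cite{eh}. They note that no general asymptotically correct method is available, and they construct one for a single quantile when the data form known groups of at least two identically distributed observations. The bootstrap of Palm and Nagler \cite{pn} for non-stationary processes is consistent if good estimators of the individual means are supplied, and conservative otherwise. Yap \cite{yap} studies conservative variance estimators given by quadratic forms. Garg et al.\ \cite{gar} prove sample complexity bounds for testing an average distribution on a large finite set.

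\medskip
Several ideas used below come from elsewhere. Maximization over a confidence set for a nuisance parameter is due to Berger and Boos \cite{bb}. The largest variance compatible with the observable distributions is the target of Aronow et al.\ \cite{agl} in randomized experiments. Conditions (C1) and (C3) are modelled on difference-based variance estimation \cite{hkt} and on Pisarenko's determination of a noise level from a spectrum \cite{pis}. Han and Niles-Weed \cite{hn} study randomly permuted product measures through elementary symmetric polynomials, and such an expansion appears in the proof of Theorem \ref{twice}. The procedure in Section \ref{mc} resembles the local bootstrap of Paparoditis and Politis \cite{pp}.

\section{Testing goodness-of-fit to a specified mixture distribution}\label{gof}

Let $\D$ be the set of distribution functions of probability measures on $\R^m$, regarded as functions on $\overline\R^m=[-\infty,\infty]^m$. A distribution function is identified with its measure, and $Kf:=\int f\,\mathrm dK$. A \emph{row} is a tuple $\bK=(K_1,\dots,K_n)\in\D^n$. An \emph{array} consists of one row for each $n$, and the dependence on $n$ is suppressed. A sequence $K_1,K_2,\dots$ is regarded as the array of its initial segments. Indices within a row are read modulo $n$. Under $P_\bK$, the observations $X_1,\dots,X_n$ are independent with $X_i\sim K_i$. The true row $\bF$ is unknown.

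For known weights $\alpha_{i,n}\ge0$ with sum one, put
\begin{equation*}
\FF_n:=\sum_{i=1}^n\alpha_{i,n}F_i,\qquad \KK_n:=\sum_{i=1}^n\alpha_{i,n}K_i,\qquad \hat\FF_n(x):=\sum_{i=1}^n\alpha_{i,n}\I(X_i\le x),
\end{equation*}
\begin{equation*}
s_n^2:=\sum_{i=1}^n\alpha_{i,n}^2,\qquad w_i:=\frac{\alpha_{i,n}^2}{s_n^2},\qquad \omega_n:=\sum_{i=1}^nw_i^2.
\end{equation*}
All limit results assume that $\max_iw_i\to0$, and they remain true if $n$ runs through a subsequence. Equal weights give $s_n^2=w_i=\omega_n=1/n$. For a known $G_n\in\D$ the hypothesis is
\begin{equation*}
\mathrm H_n:\FF_n=G_n.
\end{equation*}
Let $N_G(\varphi):=\|\varphi\|$ in the Kolmogorov-Smirnov case and $N_G(\varphi):=(\int\varphi^2\,\mathrm dG)^{1/2}$ in the Cram\'er-von-Mises case. Both cases are treated together by means of
\begin{equation*}
S_n(G):=N_G(\hat\FF_n-G)/s_n,\qquad G\in\D.
\end{equation*}
Up to a known increasing transformation, $S_n(G_n)$ is the statistic of \cite{gai}. Fix a level $\alpha\in(0,1)$ and put $\beta_n:=\alpha\omega_n/2$. Denote by $c_n(\bK)$ and $q_n(\bK)$ the lower quantiles of order $1-\alpha$ and $1-\alpha+\beta_n$ of $S_n(\KK_n)$ under $P_\bK$. A user who knew $\bF$ would take the critical value $c_n(\bF)$. The critical value of \cite{gai} is $c_n(\bG)$, where $\bG:=(G_n,\dots,G_n)$.

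\medskip
The new critical value uses windows of consecutive observations. Put
\begin{equation*}
k:=\lfloor1+\log(1/\omega_n)\rfloor,\qquad L:=\lceil\omega_n^{-1/2}\rceil,\qquad
\delta_n:=\frac{mk}{L}+k\sqrt{\frac{\omega_n}{2}\log\frac{4L^{mk}}{\beta_n}}.
\end{equation*}
Since $1/n\le\omega_n\le\max_iw_i$, one has $k\le n$, and in the limit $k\to\infty$ and $\delta_n\to0$. Define a distribution function on $(\overline\R^m)^k$ and a pseudometric on rows by
\begin{equation*}
\Lambda_\bK(y_0,\dots,y_{k-1}):=\sum_{i=1}^nw_i\prod_{j=0}^{k-1}K_{i+j}(y_j),\qquad
d_n(\bF,\bK):=\max\big\{\|\FF_n-\KK_n\|,\|\Lambda_\bF-\Lambda_\bK\|\big\}.
\end{equation*}
Let $\bX$ be the row of point masses at $X_1,\dots,X_n$. Let $\chi_n$ be equal to $1$ on $[0,\delta_n]$, equal to $0$ on $[\delta_n+\sqrt{\delta_n},\infty)$, and linear in between. The proposed test is
\begin{equation}\label{test}
\text{``Reject $\mathrm H_n$ if }S_n(G_n)>\hat c_n\text{''},\qquad
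\hat c_n:=\sup_{\bK\in\D^n}q_n(\bK)\,\chi_n\big(d_n(\bX,\bK)\big).
\end{equation}
With the topology of weak convergence, $\D^n$ is a Polish space. As the supremum of a jointly Borel function over this space, $\hat c_n$ is universally measurable, so all probabilities below are defined.

\subsection{Results under the hypothesis}

Three conditions on the array are considered. The first says that it nearly repeats itself. The second says that it has subexponentially many local patterns. The third says that some linear filter nearly annihilates it. The test does not use any object appearing in these conditions.
\begin{itemize}
\item[(C1)] For every $\varepsilon>0$ there are infinitely many $j\in\N$ with
\begin{equation*}
\limsup_{n\to\infty}\Big\|\sum_{i=1}^nw_i(F_{i+j}-F_i)^2\Big\|\le\varepsilon.
\end{equation*}
\item[(C2)] $\sum_i|w_{i+1}-w_i|\to0$, and for every $\varepsilon>0$ there are $r\in\N$ and non-empty sets $\mathcal T_n\subset\D^r$ of at most $e^{\varepsilon r}$ elements with
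\begin{equation*}
\limsup_{n\to\infty}\sum_{i=1}^nw_i\min_{H\in\mathcal T_n}\frac1r\sum_{j=0}^{r-1}\|F_{i+j}-H_j\|^2\le\varepsilon.
\end{equation*}
\item[(C3)] $\sum_i|w_{i+1}-w_i|\to0$, and for every $\varepsilon>0$ there are $r\in\N$ and real numbers $b_0,\dots,b_{r-1}$, which may depend on $n$, with $\sum_jb_j^2=1$ and
\begin{equation*}
\limsup_{n\to\infty}\Big\|\sum_{i=1}^nw_i\Big(\sum_{j=0}^{r-1}b_j(F_{i+j}-\FF_n)\Big)^2\Big\|\le\varepsilon.
\end{equation*}
\end{itemize}
In (C2) and (C3), $r$ does not depend on $n$. A further condition excludes statistics which degenerate to zero.
\begin{itemize}
\item[(N)] $\liminf_{n\to\infty}N_{\FF_n}(\sigma_n)>0$, where $\sigma_n^2:=\sum_iw_iF_i(1-F_i)$.
\end{itemize}

\begin{thm}\label{main}
\begin{itemize}
\item[a)] For every $n$, all weights and every row $\bF$,
\begin{equation*}
P_\bF\big(S_n(\FF_n)>\hat c_n\big)\le\alpha.
\end{equation*}
\item[b)] If one of (C1), (C2), (C3) holds, then $\hat c_n-c_n(\bF)\to0$ in probability. If (N) holds as well, then
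\begin{equation*}
\lim_{n\to\infty}P_\bF\big(S_n(\FF_n)>\hat c_n\big)=\alpha.
\end{equation*}
\end{itemize}
\end{thm}

Thus the test (\ref{test}) always has level $\alpha$, and under the conditions of b) it is of asymptotically exact size. In the Kolmogorov-Smirnov case, $\hat\FF_n\pm s_n\hat c_n$ is a confidence band for $\FF_n$ with the corresponding properties. No continuity is assumed, and none of $F_i$, $\FF_n$, $ns_n^2$ has to converge.

\begin{rmk}\label{ex}
\begin{itemize}
\item[a)] Assumption (\ref{old}) implies $\max_iw_i\to0$ and (C1), with limit zero for every $j$. Under (\ref{old}) and $\mathrm H_n$, condition (N) is automatic in the Kolmogorov-Smirnov case. In the Cram\'er-von-Mises case it reads $\int G(1-G)\,\mathrm dG>0$. This is needed in \cite{gai}, too: for identically distributed data, uniform on $\{(t,1-t):0\le t\le1\}$, the statistic vanishes almost surely.
\item[b)] For arbitrary weights, (C1) holds for periodic sequences. It also holds for $F_i=H(\sin\theta i)$, where $H:[-1,1]\to\D$ is continuous in the supremum norm. For equal weights it holds if $\sum_{i<n}\|F_{i+1}-F_i\|=o(n)$. This permits drift together with $o(n)$ unknown change points.
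\item[c)] For equal weights, (C2) holds for $F_i=H(\sin p_n(i))$, with $H$ as in b) and arbitrary real polynomials $p_n$ of degree at most $d$. Indeed, round the coefficients of $j\mapsto p_n(i+j)$, taken modulo $2\pi$, to multiples of $r^{-d-1}$. This changes the values for $j<r$ by at most $(d+1)/r$ and leaves a number of patterns which is polynomial in $r$.
\item[d)] Let the weights be equal and let each of $q$ instruments be used once per round, in an order which changes arbitrarily between rounds. There are exponentially many patterns, but (C3) holds with $b_j=r^{-1/2}$, because the limit superior is at most $4q^2/r$.
\item[e)] Let the weights be equal and suppose, as in \cite{eh}, that the data form known groups of at least two identically distributed observations. Split the groups into pairs and triples. Arrange all but at most seven observations in blocks of the form $ABCABC$ or $ABABAB$. Then (C3) holds with $b_j$ proportional to $\cos(\pi j/3)$, since every complete block contributes zero to the inner sum.
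\end{itemize}
\end{rmk}

For comparison, the classical covariance reduction shows that the critical value of \cite{gai} is exact only if the heterogeneity disappears on average.

\begin{thm}\label{iid}
Assume equal weights, $\mathrm H_n$ for all $n$, and (N). Put $\tau_n^2:=\frac1n\sum_i(F_i-G_n)^2$. Then $P_\bF(S_n(G_n)\ge c_n(\bG))\to\alpha$ if and only if $N_{G_n}(\tau_n)\to0$.
\end{thm}

\subsection{Limit results under alternatives}

None of the conditions above is needed for consistency. Moreover, near the hypothesis the finite sample guarantee costs nothing asymptotically in comparison with \cite{gai}.

\begin{thm}\label{alt}
Let $\bF$ be any array.
\begin{itemize}
\item[a)] If $N_{G_n}(\FF_n-G_n)/s_n\to\infty$, then $P_\bF(S_n(G_n)>\hat c_n)\to1$.
\item[b)] If the weights are equal and $\|\FF_n-G_n\|\to0$, then $\hat c_n\le c_n(\bG)+o_P(1)$.
\end{itemize}
\end{thm}

\subsection{Optimality of the critical value}

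In this subsection the weights are equal and $G\in\D$ is continuous on $\overline\R^m$. An \emph{environment} is the law $\Pi$ of a stationary $\D$-valued sequence $(H_j)_{j\in\mathbb Z}$ with $\E_\Pi H_0=G$. An array has the \emph{local limit} $\Pi$ if, for every $r$, the empirical distribution of the tuples $(F_i,\dots,F_{i+r})$, $i=1,\dots,n$, converges weakly to the law of $(H_0,\dots,H_r)$. Every array with $\FF_n\to G$ has local limits along subsequences, since laws of random probability measures are tight when their mean measures are tight.

Let $\mathbb U_\Pi$ be the centered Gaussian process with covariance function
\begin{equation*}
G\big(\min(x,y)\big)-\E_\Pi H_0(x)H_0(y),\qquad x,y\in\overline\R^m.
\end{equation*}
Its increments have variance at most $\sum_l|G^{(l)}(x_l)-G^{(l)}(y_l)|$, where $G^{(l)}$ are the marginals of $G$. By Dudley's entropy criterion it has a version with continuous paths. Let $c(\Pi)$ be the $(1-\alpha)$-quantile of $N_G(\mathbb U_\Pi)$. Write $\Pi'\sim\Pi$ if the two environments generate the same law of the observations, that is,
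\begin{equation*}
\E_{\Pi'}\prod_{j=0}^rH_j(y_j)=\E_{\Pi}\prod_{j=0}^rH_j(y_j)\quad\text{for all $r$ and }y_0,\dots,y_r,
\end{equation*}
and put
\begin{equation*}
c^*(\Pi):=\sup\{c(\Pi'):\Pi'\sim\Pi\}.
\end{equation*}
Call a critical value $\tilde c_n=\tilde c_n(X_1,\dots,X_n)$ \emph{valid} if $\limsup_nP_\bK(S_n(\KK_n)>\tilde c_n)\le\alpha$ for every sequence $K_1,K_2,\dots$ with $\KK_n\to G$ uniformly. It may be constructed with knowledge of $G$ and $\Pi$. Like the width of a confidence band, it may not depend on the mixture $\KK_n$ itself. By Theorem \ref{main}, $\hat c_n$ is valid.

\begin{thm}\label{opt}
Let $\Pi$ be an environment.
\begin{itemize}
\item[a)] For every array with local limit $\Pi$, one has $\sqrt n(\hat\FF_n-\FF_n)\overset{\mathrm d}{\to}\mathbb U_\Pi$ and
\begin{equation*}
c(\Pi)-o_P(1)\le\hat c_n\le c^*(\Pi)+o_P(1).
\end{equation*}
\item[b)] If $\tilde c_n$ is valid and $c<c^*(\Pi)$, there is a sequence $F_1,F_2,\dots$ with local limit $\Pi$ for which $\limsup_nP_\bF(\tilde c_n>c)>0$.
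\end{itemize}
\end{thm}

Hence $c^*(\Pi)$ is the smallest asymptotic bound which a valid critical value can satisfy on the sequences with local limit $\Pi$, and $\hat c_n$ satisfies it for all $\Pi$ at once.

\begin{cor}\label{iff}
If $c(\Pi)>0$, the following are equivalent.
\begin{itemize}
\item[(i)] $c(\Pi)=c^*(\Pi)$.
\item[(ii)] $P_\bF(S_n(\FF_n)>\hat c_n)\to\alpha$ for every array with local limit $\Pi$.
\item[(iii)] Some valid critical value converges in probability to $c(\Pi)$ for every sequence with local limit $\Pi$.
\end{itemize}
In the Kolmogorov-Smirnov case they fail if $(H_j)$ is a Markov chain under $\Pi$ and $H_1$ is not almost surely a function of $(H_0,H_2)$.
\end{cor}

\subsection{A bound for all tests of exact size}

The next result concerns arbitrary, possibly randomized tests $\phi_n$ of the hypothesis $\FF_n=G$, with equal weights and a known $G\in\D$. Let $h$ be a bounded Borel function with $Gh=0$ and $Gh^2=1$. For $|\theta|\le1/\|h\|$, let $G^\theta$ have density $1+\theta h$ with respect to $G$. Denote by $p_n(t)$ the power of $\phi_n$ when $F_1=\dots=F_n=G^{t/\sqrt n}$. Let $\mathcal V_n(\varepsilon)$ be the set of rows with $\FF_n=G$ and $\max_i\|F_i-G\|\le\varepsilon$.

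\begin{thm}\label{twice}
Suppose that $\sup_{\bF\in\mathcal V_n(\varepsilon)}|\E_\bF\phi_n-\alpha|\to0$ for some $\varepsilon>0$. Then
\begin{equation*}
\lim_{n\to\infty}\big(p_n(t)+p_n(-t)\big)=2\alpha\quad\text{for every }t\in\R.
\end{equation*}
Moreover, there is an array with $\sqrt n\|\FF_n-G\|\to\infty$ and $\limsup_n\E_\bF\phi_n\le\alpha$.
\end{thm}

\begin{rmk}
The resulting bound $2\alpha$ for the local power is sharp for $\alpha\le\frac12$. Take $\phi_n=\alpha(1+\tanh Z_n)$ with $Z_n=n^{-1/2}\sum_ih(X_i)$. Under the hypothesis every subsequential limit law of $Z_n$ is centered normal, possibly degenerate, so the size tends to $\alpha$ along every array. Under the local alternative $Z_n$ is asymptotically $\mathrm N(t,1)$, so $\lim_{t\to\infty}\lim_np_n(t)=2\alpha$.
\end{rmk}

\begin{cor}\label{budget}
Let $G$ be continuous and $B_n\ge0$. Let $\mathcal S_n$ be the set of rows with $\FF_n=G$, $\|\sigma_n\|\ge\frac14$ and $\sum_{i<n}\|F_{i+1}-F_i\|\le B_n$. There exist tests with $\sup_{\bF\in\mathcal S_n}|\E_\bF\phi_n-\alpha|\to0$ whose power tends to one along every array with $\sqrt n\|\FF_n-G\|\to\infty$ if and only if $B_n=o(n)$.
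\end{cor}

\section{Testing hypotheses given by Hadamard differentiable functionals}\label{had}

Let $T$ and $Q$ map $\D$ into the distribution functions on $\overline\R^u$. Put $R:=T-Q$ and consider the hypothesis $R(\FF_n)=0$. In this section
\begin{equation*}
S_n(G):=\|R(\hat\FF_n)-R(G)\|/s_n,
\end{equation*}
which is assumed to be a Borel function of the data and $G$. Define $c_n$, $q_n$ and $\hat c_n$ from this $S_n$ as before, and reject if $\|R(\hat\FF_n)\|/s_n>\hat c_n$.

As in \cite{gai}, $R$ is called uniformly Hadamard differentiable at $F$ if there is a continuous linear map $R':\ell^\infty(\overline\R^m)\to\ell^\infty(\overline\R^u)$ with the following property. Whenever $K_n\to F$ and $\varphi_n\to\varphi$ uniformly, $0<t_n\to0$ and $K_n,K_n+t_n\varphi_n\in\D$, the quotient $(R(K_n+t_n\varphi_n)-R(K_n))/t_n$ converges uniformly to $R'(\varphi)$.

\begin{thm}\label{func}
The test has level $\alpha$ for every $n$ and every row with $R(\FF_n)=0$. Suppose further that $\FF_n\to F$ uniformly, that $\sum_iw_iF_i$ converges uniformly, and that $R$ is uniformly Hadamard differentiable at $F$.
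\begin{itemize}
\item[a)] If $\|R(\FF_n)\|/s_n\to\infty$, the power tends to one.
\item[b)] Under one of (C1), (C2), (C3), $\hat c_n-c_n(\bF)\to0$ in probability. If in addition $R(\FF_n)=0$ and no subsequence of $S_n(\FF_n)$ tends to zero in probability, the size tends to $\alpha$.
\end{itemize}
\end{thm}

\begin{rmk}
The functionals for central symmetry and independence are shown to be uniformly Hadamard differentiable in \cite[Section 4]{gai}. Homogeneity of two samples with the same size and weights is covered by pairing the observations and taking for $R$ the difference of the two marginals, which is linear.
\end{rmk}

\section{A Monte-Carlo procedure}\label{mc}

Return to the statistics of Section \ref{gof}, with equal weights. Choose integers $\ell_n\to\infty$ and $r_n\to\infty$ with $r_n\log\ell_n=o(\log n)$. On each axis take the empirical marginal quantiles of order $1/\ell_n,\dots,(\ell_n-1)/\ell_n$. These points and the open intervals which they leave partition the axis into at most $2\ell_n$ pieces. Products of such pieces are called cells. The \emph{context} of the index $i$ is the list of the cells containing $X_{i+1},\dots,X_{i+r_n}$.

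Let $\hat K_i$ be the empirical distribution of those $X_j$ for which $j$ has the same context as $i$. The mixture of the row $\hat\bK$ is $\hat\FF_n$. Put $\check c_n:=c_n(\hat\bK)$. To simulate $\check c_n$, replace each $X_i$ independently by a random observation with the same context, and compute $\sqrt nN_{\hat\FF_n}(\hat\FF_n^*-\hat\FF_n)$ from the new empirical distribution function $\hat\FF_n^*$.

\begin{thm}\label{boot}
For every array, $\check c_n=O_P(1)$ and $\check c_n\ge c_n(\bF)-o_P(1)$. Under (C1) or (C2), $\check c_n-c_n(\bF)\to0$ in probability. Consequently, the test which rejects if $S_n(G_n)>\check c_n$ is consistent in the sense of Theorem \ref{alt} a). Under (N) its asymptotic size is at most $\alpha$, and it equals $\alpha$ if (C1) or (C2) holds as well.
\end{thm}

\section{Proofs}

Put $\Omega_n:=\{d_n(\bX,\bF)\le\delta_n\}$.

\begin{lem}\label{conf}
$P_\bF(\Omega_n)\ge1-\beta_n$ for every row $\bF$.
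\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{conf}]
Regard $\Lambda_\bF$ and $\Lambda_\bX$ as measures on $\R^{mk}$. Since $k\le n$, the indices in a window are distinct and $\E\Lambda_\bX=\Lambda_\bF$. Let $t_{l,a}$, $0<a<L$, be the $a/L$-quantiles of the $l$-th marginal of $\Lambda_\bF$, and put $t_{l,0}=-\infty$, $t_{l,L}=\infty$. For $y\in\R^{mk}$ choose $a_l$ with $t_{l,a_l-1}\le y_l<t_{l,a_l}$. Then
\begin{equation*}
\prod_l(-\infty,t_{l,a_l-1}]\subset(-\infty,y]\subset\prod_l(-\infty,t_{l,a_l}).
\end{equation*}
The $\Lambda_\bF$-measures of the first and the last set differ by at most $mk/L$, and there are at most $L^{mk}$ such pairs of sets.

For a fixed Borel set $B$, a change of $X_i$ changes $\Lambda_\bX(B)$ by at most $z_i=\sum_{j<k}w_{i-j}$, and $\sum_iz_i^2\le k^2\omega_n$. By the bounded differences inequality \cite{mcd}, a one-sided deviation of size $t$ from the mean has probability at most $\exp(-2t^2/\sum_iz_i^2)$. With $t=\delta_n-mk/L$,
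\begin{equation*}
P_\bF\big(\|\Lambda_\bX-\Lambda_\bF\|>\delta_n\big)\le2L^{mk}\exp\Big(-\frac{2t^2}{k^2\omega_n}\Big)=\frac{\beta_n}2.
\end{equation*}
Jensen's inequality gives $\sum_i\alpha_{i,n}^4\ge s_n^6$, that is, $s_n^2\le\omega_n$. The same argument with windows of length one and weights $\alpha_{i,n}$ therefore gives $P_\bF(\|\hat\FF_n-\FF_n\|>\delta_n)\le\beta_n/2$.
\end{proof}

The next lemma collects standard facts. The weak inequality in b) is that of Anderson \cite{and}.

\begin{lem}\label{gauss}
Let $V,Z$ be independent centered Gaussian elements of a separable Banach space, and let $N$ be a continuous seminorm.
\begin{itemize}
\item[a)] Either $N(V)=0$ almost surely, or the distribution function of $N(V)$ is continuous on $\R$ and strictly increasing on $[0,\infty)$.
\item[b)] For $t>0$, $P(N(V+Z)\le t)\le P(N(V)\le t)$, with equality if and only if $N(Z)=0$ almost surely.
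\end{itemize}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{gauss}]
The law of $V$ is log-concave and charges every ball around the origin \cite{bog}. Hence $\Psi(t)=P(N(V)\le t)$ is positive, log-concave and thus continuous on $(0,\infty)$. The seminorm $N$ is the supremum of countably many continuous linear functionals. If $N(V)$ is not almost surely zero, one of them has positive variance at $V$. Then $\Psi(0)=0$ and $\Psi<1$. A concave, negative function with limit zero at infinity is strictly increasing, and this applies to $\log\Psi$. This proves a).

The function $g(z)=P(N(V+z)\le t)$ is even and log-concave, so $g\le g(0)$. Also $g(0)>0$, and $g(z)\le P(N(V)\ge N(z)-t)$ tends to zero as $N(z)\to\infty$. If $N(Z)$ is not almost surely zero, it is unbounded by a), and so $\E g(Z)<g(0)$. Otherwise $N(V+Z)=N(V)$ almost surely.
\end{proof}

Let $\mathcal F_p$ be the set of functions $f=\sum_{l=1}^pa_l\I(\cdot\le x_l)$ with $x_l\in\overline\R^m$ and $\sum_l|a_l|\le1$. Put $v_\bK(f):=\sum_iw_i\Var_{K_i}f$. For two arrays write $\bK\preceq\bF$ if
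\begin{equation*}
\limsup_{n\to\infty}\sup_{f\in\mathcal F_p}\big(v_\bK(f)-v_\bF(f)\big)\le0\quad\text{for every }p\in\N.
\end{equation*}

\begin{lem}\label{comp}
Let $\bF,\bK$ be arrays with $\|\FF_n-\KK_n\|\to0$. Every subsequence has a further subsequence for which there are a compact set $A\subset[0,1]^m$, a continuous seminorm $N$ on $C(A)$ and centered Gaussian elements $V,V'$ of $C(A)$ with
\begin{equation}\label{lim}
S_n(\FF_n)\overset{\mathrm d}{\to}N(V)\text{ under }P_\bF,\qquad S_n(\KK_n)\overset{\mathrm d}{\to}N(V')\text{ under }P_\bK.
\end{equation}
If $\bK\preceq\bF$, then $V$ has the law of $V'+Z$ for an independent centered Gaussian element $Z$ of $C(A)$. Along the full sequence the following holds.
\begin{itemize}
\item[a)] $c_n(\bK)$ is bounded and $q_n(\bK)-c_n(\bK)\to0$, and likewise for $\bF$.
\item[b)] If $\bK\preceq\bF$, then $c_n(\bK)\le c_n(\bF)+o(1)$.
\item[c)] Under (N), $P_\bF(S_n(\FF_n)>c_n(\bF)+o_P(1))\to\alpha$.
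\end{itemize}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{comp}]
Let $M_{n,l}$ be the $l$-th marginal distribution function of $\frac12\sum_iw_i(F_i+K_i)$, and put $M_n(x)=(M_{n,l}(x_l))_{l\le m}$. With auxiliary independent uniform variables $\eta_{i,l}$ define
\begin{equation*}
\xi_{i,l}=M_{n,l}(X_{i,l}-)+\eta_{i,l}\big(M_{n,l}(X_{i,l})-M_{n,l}(X_{i,l}-)\big).
\end{equation*}
Applied to a variable with distribution function $M_{n,l}$, this transform gives a uniform variable, from which the original one is almost surely recovered by the quantile function \cite{rue}. If $w_i>0$, the marginals of $F_i$ and $K_i$ are absolutely continuous with respect to the $M_{n,l}$. So, under both $P_\bF$ and $P_\bK$, almost surely $\I(X_i\le x)=\I(\xi_i\le M_n(x))$ for all $x$ and all such $i$. Moreover, $\sum_iw_iP(\xi_{i,l}\in J)\le2|J|$ for every interval $J$. Under $P_\bF$ it follows that
\begin{equation*}
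(\hat\FF_n-\FF_n)/s_n=V_n\circ M_n,\qquad V_n(u):=\sum_{i=1}^n\big(Z_{ni}(u)-\E Z_{ni}(u)\big),\qquad Z_{ni}(u):=\sqrt{w_i}\,\I(\xi_i\le u),
\end{equation*}
where $u\in[0,1]^m$. Define $V_n'$ in the same way under $P_\bK$.

Three properties hold. First, $\max_i\|Z_{ni}\|\le\max_i\sqrt{w_i}\to0$. Second,
\begin{equation}\label{incr}
\sum_i\E\big(Z_{ni}(u)-Z_{ni}(u')\big)^2\le2|u-u'|_1.
\end{equation}
Third, $[0,1]^m$ can be partitioned into $O(\varepsilon^{-2m})$ cubes $B$ of side at most $\varepsilon^2/(2m)$, and each of them satisfies $\sum_i\E\sup_{u,u'\in B}(Z_{ni}(u)-Z_{ni}(u'))^2\le\varepsilon^2$. These give the Lindeberg condition, the increment condition and the entropy integral condition of the bracketing central limit theorem \cite[Theorem 2.11.9]{van}. By that theorem $V_n$ is asymptotically tight in $\ell^\infty([0,1]^m)$.

By (\ref{incr}) the covariance functions of $V_n$ are equicontinuous, so they converge uniformly along a subsequence. By Lindeberg's theorem, $V_n$ then converges in distribution to a tight centered Gaussian process $V$. Such a process is continuous in its own $L^2$-pseudometric \cite[Example 1.5.10]{van}, and hence continuous by (\ref{incr}). Likewise $V_n'\overset{\mathrm d}{\to}V'$.

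Pass to a further subsequence along which the closures of $M_n(\overline\R^m)$ converge in the Hausdorff metric to a compact set $A$, and the images of $\FF_n$ under $M_n$ converge weakly to a measure $\nu$, which is carried by $A$. The preimage of $[0,u]$ under $M_n$ is a product of lower half-lines, possibly empty or equal to $\R$. So the distribution functions of the images of $\FF_n$ and $\KK_n$ differ by at most $\|\FF_n-\KK_n\|$, and the latter images converge to $\nu$, too. Put $N(\varphi)=\sup_A|\varphi|$ or $N(\varphi)=(\int\varphi^2\,\mathrm d\nu)^{1/2}$, according to the case. If Borel functions $\varphi_n$ converge uniformly to a continuous $\varphi$, then
\begin{equation}\label{cm}
N_{\FF_n}(\varphi_n\circ M_n)\to N(\varphi),\qquad N_{\KK_n}(\varphi_n\circ M_n)\to N(\varphi).
\end{equation}
The extended continuous mapping theorem \cite[Theorem 1.11.1]{van} now gives (\ref{lim}), with $V,V'$ restricted to $A$.

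Let $\bK\preceq\bF$. For $u_1,\dots,u_p\in A$ choose $x_{l,n}$ with $M_n(x_{l,n})\to u_l$, and put $f_n=\sum_la_l\I(\cdot\le x_{l,n})$. Then $v_\bF(f_n)\to\Var\sum_la_lV(u_l)$ and $v_\bK(f_n)\to\Var\sum_la_lV'(u_l)$. So the difference of the covariance functions of $V$ and $V'$ is positive semidefinite on $A$. A centered Gaussian process $Z$ with this covariance has increment variances at most $2|u-u'|_1$, and so it has a continuous version by Dudley's criterion. This gives the decomposition of $V$.

In both cases of Lemma \ref{gauss} a), convergence in distribution implies that quantiles of order $1-\alpha+o(1)$ converge to the $(1-\alpha)$-quantile of the limit. Arguing along subsequences, this proves a), and together with Lemma \ref{gauss} b) it proves b). Finally, let $\sd$ denote the pointwise standard deviation. For both forms of $N$ and every centered Gaussian element $Y$ of $C(A)$,
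\begin{equation}\label{sd}
N(Y)=0\text{ almost surely}\iff N(\sd Y)=0.
\end{equation}
By (\ref{cm}), $N(\sd V)=\lim N_{\FF_n}(\sigma_n)$. Under (N), the distribution function of $N(V)$ is therefore continuous, and c) follows from Slutsky's theorem.
\end{proof}

\begin{lem}\label{det}
For every array $\bF$ there are an array $\bK$ with $d_n(\bF,\bK)\to0$ and a bounded sequence of numbers $\bar c_n$ such that $\hat c_n-\bar c_n\to0$ in probability and
\begin{equation*}
c_n(\bF)\le\bar c_n\le c_n(\bK)+o(1).
\end{equation*}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{det}]
Let $\mathcal B_n$ be the set of rows within $d_n$-distance $2\delta_n+\sqrt{\delta_n}$ of $\bF$. Since $q_n\le1/s_n$, there is $\bK\in\mathcal B_n$ with $\sup_{\mathcal B_n}q_n\le q_n(\bK)+1/n$. By Lemma \ref{comp} a), the right-hand side is bounded and equals $c_n(\bK)+o(1)$. Put
\begin{equation*}
\bar c_n:=\sup_{\bK'\in\D^n}q_n(\bK')\,\chi_n\big(d_n(\bF,\bK')\big).
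\end{equation*}
Then $c_n(\bF)\le q_n(\bF)\le\bar c_n\le\sup_{\mathcal B_n}q_n$. On $\Omega_n$, the numbers $\chi_n(d_n(\bX,\bK'))$ and $\chi_n(d_n(\bF,\bK'))$ differ by at most $\sqrt{\delta_n}$, and both vanish for $\bK'\notin\mathcal B_n$. Hence $|\hat c_n-\bar c_n|\le\sqrt{\delta_n}\sup_{\mathcal B_n}q_n\to0$ on $\Omega_n$. Lemma \ref{conf} completes the proof.
\end{proof}

For $f\in\bigcup_p\mathcal F_p$ and a function $g:[-1,1]^r\to[-1,1]$ put
\begin{equation*}
\psi_{f,g}(y_0,\dots,y_r):=\big(f(y_0)-g(f(y_1),\dots,f(y_r))\big)^2.
\end{equation*}

\begin{lem}\label{pred}
Assume (C1) or (C2). For every $\varepsilon>0$ there is $r\in\N$ with the following property. For all sufficiently large $n$ and every $f\in\bigcup_p\mathcal F_p$, some $g:[-1,1]^r\to[-1,1]$ satisfies
\begin{equation*}
\Lambda_\bF\psi_{f,g}\le v_\bF(f)+10\varepsilon.
\end{equation*}
\end{lem}

\begin{proof}[\bf Proof of Lemma \ref{pred}]
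Under (C1), take $t\ge1/\varepsilon$ lags $j_1<\dots<j_t=r$ as in that condition, and let $g$ be the average of the coordinates $j_1,\dots,j_t$. By independence and convexity,
\begin{equation*}
\Lambda_\bF\psi_{f,g}\le v_\bF(f)+\frac1t+\frac1t\sum_{l=1}^t\sum_{i=1}^nw_i(F_{i+j_l}f-F_if)^2
\le v_\bF(f)+\varepsilon+\max_l\Big\|\sum_{i=1}^nw_i(F_{i+j_l}-F_i)^2\Big\|.
\end{equation*}

Under (C2), take $r$ and $\mathcal T_n$ as in that condition. The following regret bound is used \cite[Section 3.3]{cl}. If outcomes and the predictions of $J$ experts lie in $[-1,1]$, then the exponentially weighted average forecaster with parameter $1/8$ has cumulative squared loss at most that of the best expert plus $8\log J$. Apply this to outcomes $z_{r-1},\dots,z_0$, in this order, where the expert $H\in\mathcal T_n$ predicts $z_j$ by $H_jf$. This gives $[-1,1]$-valued functions $g_j$ with
\begin{equation*}
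\sum_{j=0}^{r-1}\big(z_j-g_j(z_{j+1},\dots,z_{r-1})\big)^2\le\min_{H\in\mathcal T_n}\sum_{j=0}^{r-1}(z_j-H_jf)^2+8\varepsilon r,\qquad z\in[-1,1]^r.
\end{equation*}
Put $z_j=f(X_{i+j})$ and take expectations. On the right, use
\begin{equation*}
\E\big(f(X_{i+j})-H_jf\big)^2\le\Var_{F_{i+j}}f+\|F_{i+j}-H_j\|^2.
\end{equation*}
Multiply by $w_i/r$ and sum over $i$. Replacing $w_i$ by $w_{i+j}$ in the losses on the left and in the variances on the right causes an error $O(r\sum_i|w_{i+1}-w_i|)$. Regarding each $g_j$ as a function of $r$ arguments which ignores the last ones, one obtains
\begin{equation*}
\frac1r\sum_{j=0}^{r-1}\Lambda_\bF\psi_{f,g_j}\le v_\bF(f)+9\varepsilon+o(1)
\end{equation*}
uniformly in $f$. One of the $g_j$ has the required property.
\end{proof}

\begin{lem}\label{max}
If $\bF$ satisfies one of (C1), (C2), (C3) and $d_n(\bF,\bK)\to0$, then $\bK\preceq\bF$.
\end{lem}

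\begin{proof}[\bf Proof of Lemma \ref{max}]
Let $f\in\mathcal F_p$ and $r<k$, and let $\psi$ be a function of $f(y_0),\dots,f(y_r)$. Then $\psi$ is a function of the $p(r+1)$ indicators $\I(y_j\le x_l)$. Assign the value zero to patterns of indicators which do not occur. The resulting function is a multilinear polynomial with $2^{p(r+1)}$ coefficients, each bounded by $2^{p(r+1)}\|\psi\|$. Every monomial is the indicator of a lower orthant. Thus, for any two rows,
\begin{equation}\label{transfer}
|\Lambda_\bF\psi-\Lambda_\bK\psi|\le4^{p(r+1)}\|\psi\|\,d_n(\bF,\bK).
\end{equation}

Assume (C1) or (C2), and take $r,g$ from Lemma \ref{pred}. Under $P_\bK$, $X_i$ is independent of $X_{i+1},\dots,X_{i+r}$. Therefore, uniformly in $f\in\mathcal F_p$,
\begin{equation*}
v_\bK(f)\le\Lambda_\bK\psi_{f,g}\le\Lambda_\bF\psi_{f,g}+o(1)\le v_\bF(f)+10\varepsilon+o(1).
\end{equation*}

Under (C3), put $\psi=(\sum_{j<r}b_j(f(y_j)-\FF_nf))^2\le4r$. For any row $\bK$,
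\begin{equation*}
\Lambda_\bK\psi=\sum_iw_i\sum_jb_j^2\Var_{K_{i+j}}f+\sum_iw_i\Big(\sum_jb_j(K_{i+j}f-\FF_nf)\Big)^2.
\end{equation*}
The first term differs from $v_\bK(f)$ by at most $r\sum_i|w_{i+1}-w_i|$. The second is non-negative. For the row $\bF$ it is at most $\varepsilon+o(1)$, by convexity and (C3). With (\ref{transfer}), $v_\bK(f)\le v_\bF(f)+\varepsilon+o(1)$ uniformly in $f\in\mathcal F_p$. In all cases $\varepsilon$ was arbitrary.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
On $\Omega_n$ one has $\hat c_n\ge q_n(\bF)$. By Lemma \ref{conf},
\begin{equation*}
P_\bF\big(S_n(\FF_n)>\hat c_n\big)\le\beta_n+P_\bF\big(S_n(\FF_n)>q_n(\bF)\big)\le\alpha.
\end{equation*}
For b), take $\bK$ and $\bar c_n$ from Lemma \ref{det}. Lemma \ref{max} gives $\bK\preceq\bF$. By Lemma \ref{comp} b), $\bar c_n-c_n(\bF)\to0$. The last statement follows from Lemma \ref{comp} c).
\end{proof}

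\begin{proof}[\bf Proof of Theorem \ref{iid}]
For equal weights $v_\bF(f)\le\Var_{G_n}f$, so $\bF\preceq\bG$. Apply Lemma \ref{comp} with $V$ belonging to $\bG$ and $V'$ to $\bF$. By (N), (\ref{cm}) and (\ref{sd}), $N(V')$ is not almost surely zero, and then neither is $N(V)$. Along the subsequence, $c_n(\bG)\to t>0$ with $P(N(V'+Z)>t)=\alpha$, while the rejection probability tends to $P(N(V')>t)$. By Lemma \ref{gauss} b) and (\ref{sd}), this limit equals $\alpha$ if and only if $N(\sd Z)=0$. Now $\tau_n^2=(\Var V_n-\Var V_n')\circ M_n$. Applying (\ref{cm}) to the square root of the positive part of $\Var V_n-\Var V_n'$ gives $N(\sd Z)=\lim N_{G_n}(\tau_n)$. Since the initial subsequence was arbitrary, both implications follow.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{alt}]
By the triangle inequality,
\begin{equation*}
S_n(G_n)\ge N_{G_n}(\FF_n-G_n)/s_n-\|\hat\FF_n-\FF_n\|/s_n.
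\end{equation*}
The last term is $O_P(1)$ by Lemma \ref{comp}, and $\hat c_n=O_P(1)$ by Lemma \ref{det}. This proves a). For b), take $\bK$ from Lemma \ref{det}. Then $\|\KK_n-G_n\|\to0$, and for $f\in\mathcal F_p$,
\begin{equation*}
v_\bK(f)\le\Var_{\KK_n}f\le v_\bG(f)+3\|\KK_n-G_n\|.
\end{equation*}
Hence $\bK\preceq\bG$, and Lemma \ref{comp} b) applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{opt}]
a) Fix $x$. The measure $G=\E_\Pi H_0$ gives no mass to the boundary of $(-\infty,x]$. So the map $H\mapsto H(x)$ is almost surely continuous at $H_j$ under $\Pi$. For an array with local limit $\Pi$ this gives $\FF_n\to G$ pointwise, hence uniformly, and
\begin{equation}\label{mom}
\frac1n\sum_iF_i(x)F_i(y)\to\E_\Pi H_0(x)H_0(y),\qquad
\frac1n\sum_i\prod_{j=0}^rF_{i+j}(y_j)\to\E_\Pi\prod_{j=0}^rH_j(y_j).
\end{equation}
Follow the proof of Lemma \ref{comp} with $\bK=\bF$. The maps $M_n$ converge uniformly to the continuous map $M$ formed from the marginals of $G$. So $\sqrt n(\hat\FF_n-\FF_n)=V_n\circ M_n\overset{\mathrm d}{\to}V\circ M$ along the subsequence, and $N(V)=N_G(V\circ M)$. By (\ref{mom}), $V\circ M$ has the law of $\mathbb U_\Pi$, whatever the subsequence. This proves the convergence of the process, together with
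\begin{equation}\label{cpi}
S_n(\FF_n)\overset{\mathrm d}{\to}N_G(\mathbb U_\Pi),\qquad c_n(\bF)\to c(\Pi).
\end{equation}
Take $\bK$ from Lemma \ref{det}. Since $\KK_n\to G$, every subsequence has a further one along which $\bK$ has a local limit $\Pi'$. From (\ref{mom}), $\|\Lambda_\bF-\Lambda_\bK\|\to0$ and $k\to\infty$ it follows that $\Pi'\sim\Pi$. By (\ref{cpi}), $c_n(\bK)\to c(\Pi')\le c^*(\Pi)$ along that subsequence. Lemma \ref{det} now gives both bounds for $\hat c_n$.

b) Choose $\Pi'\sim\Pi$ with $c(\Pi')>c$. Then $\gamma:=P(N_G(\mathbb U_{\Pi'})>c)-\alpha>0$. Build a random sequence $\bF$ by concatenating independent blocks of lengths $1,2,3,\dots$, where the block of length $l$ has the law of $(H_1,\dots,H_l)$ under $\Pi$. Build $\bF'$ from $\Pi'$ in the same way.

Almost surely $\bF$ has the local limit $\Pi$. To see this, let $g$ be bounded and continuous on $\D^{r+1}$. All but $O(\sqrt n)$ of the $n$ windows $(F_i,\dots,F_{i+r})$ lie within a complete block, and for these $g$ has mean $\E_\Pi g(H_0,\dots,H_r)$. The sums over the complete blocks are independent, and the squares of their ranges add up to $O(n^{3/2})$. By Hoeffding's inequality, a deviation of size $\eta n$ has probability at most $2\exp(-C\eta^2\sqrt n)$, with $C>0$ depending on $g$. Apply the Borel-Cantelli lemma to a countable convergence determining class of functions $g$. Likewise $\bF'$ has almost surely the local limit $\Pi'$.

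Let $\bar P=\E P_\bF$ be the law of the observations after averaging over the random sequence. Under $\bar P$ the blocks of observations are independent, with distribution functions $\E_\Pi\prod_jH_j(y_j)$. Since $\Pi'\sim\Pi$, also $\bar P=\E P_{\bF'}$. Therefore
\begin{equation*}
\E P_\bF(\tilde c_n>c)=\E P_{\bF'}(\tilde c_n>c)\ge\E P_{\bF'}\big(S_n(\FF_n')>c\big)-\E P_{\bF'}\big(S_n(\FF_n')>\tilde c_n\big).
\end{equation*}
By (\ref{cpi}), validity and Fatou's lemma, the right-hand side has limit inferior at least $\gamma$. Fatou's lemma again gives $\E\limsup_nP_\bF(\tilde c_n>c)\ge\gamma$. Hence some realization of $\bF$ has both required properties.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{iff}]
Since $c(\Pi)>0$, the distribution function of $N_G(\mathbb U_\Pi)$ is continuous and strictly increasing on $[0,\infty)$. So (i) implies (ii) by Theorem \ref{opt} a). Assume (ii). The numbers $\bar c_n$ of Lemma \ref{det} are bounded, with $\liminf_n\bar c_n\ge c(\Pi)$. A limit point above $c(\Pi)$ would give a limiting rejection probability below $\alpha$. Hence $\hat c_n\to c(\Pi)$ in probability, which gives (iii). By Theorem \ref{opt} b), (iii) implies (i).

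Now let $(H_j)$ be a Markov chain. Put $H_j'=H_j$ for even $j$ and $H_j'=\E(H_j\mid H_{j-1},H_{j+1})$ for odd $j$. Let $\Pi'$ be the average of the laws of $(H_j')$ and $(H_{j+1}')$, which is an environment. Given the even coordinates, the odd ones are independent with conditional means $H_j'$. Hence $\Pi'\sim\Pi$. The covariance function of $\mathbb U_{\Pi'}$ exceeds that of $\mathbb U_\Pi$ by
\begin{equation*}
\tfrac12\,\E\Cov\big(H_1(x),H_1(y)\mid H_0,H_2\big).
\end{equation*}
This is the covariance of a centered Gaussian process, which has a continuous version by Dudley's criterion. The process is zero only if $H_1$ is almost surely a function of $(H_0,H_2)$. Otherwise Lemma \ref{gauss} b) with $t=c(\Pi)$ gives $c(\Pi')>c(\Pi)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{twice}]
Let $\E_0$ refer to independent observations from $G$, and let $e_r$ be the $r$-th elementary symmetric polynomial in $h(X_1),\dots,h(X_n)$. Then $\E_0e_r^2=\binom nr$, so
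\begin{equation*}
\gamma_{n,r}:=\binom nr^{-1/2}\E_0(\phi_ne_r)\quad\text{satisfies}\quad|\gamma_{n,r}|\le1.
\end{equation*}
Put $n'=\lfloor n/2\rfloor$. Let $(\zeta_1,\dots,\zeta_n)$ be a uniformly random arrangement of $n'$ entries $1$, $n'$ entries $-1$ and, if $n$ is odd, one entry $0$. For $0\le\theta<\theta_0:=\min(\varepsilon,1/\|h\|)\le1$, every row $(G^{\theta\zeta_i})_{i\le n}$ belongs to $\mathcal V_n(\varepsilon)$.

Since $\prod_i(1+z\zeta_i)=(1-z^2)^{n'}$, a product of $r$ distinct $\zeta_i$ has mean zero for odd $r$, and mean $(-1)^j\binom{n'}j/\binom n{2j}$ for $r=2j$. Averaging the rejection probability $\E_0(\phi_n\prod_i(1+\theta\zeta_ih(X_i)))$ over $\zeta$ therefore gives
\begin{equation}\label{series}
\sum_{j=0}^{n'}(-1)^j\rho_{n,j}\gamma_{n,2j}\theta^{2j}\to\alpha\quad\text{for }0\le\theta<\theta_0,\qquad\rho_{n,j}:=\binom{n'}j\binom n{2j}^{-1/2}.
\end{equation}
Here $\rho_{n,j}\le1$, and $\rho_{n,j}\to\sqrt{(2j)!}/(2^jj!)>0$ for fixed $j$. The coefficients in (\ref{series}) are bounded by one. Any subsequential limit of them defines a power series which equals $\alpha$ on $[0,\theta_0)$. Consequently $\gamma_{n,0}\to\alpha$ and $\gamma_{n,2j}\to0$ for every $j\ge1$.

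On the other hand,
\begin{equation*}
p_n(t)=\E_0\Big(\phi_n\prod_{i=1}^n\big(1+th(X_i)/\sqrt n\big)\Big)=\sum_{r=0}^nt^rn^{-r/2}\binom nr^{1/2}\gamma_{n,r},
\end{equation*}
and the $r$-th term is bounded by $|t|^r/\sqrt{r!}$. The odd terms cancel in $p_n(t)+p_n(-t)$, so dominated convergence gives the limit $2\alpha$.

In particular, $\min(p_n(t),p_n(-t))\le\alpha+o(1)$ for every $t\in\N$. A diagonal argument gives $t_n$ with $|t_n|\to\infty$, $t_n=o(\sqrt n)$ and $\limsup_np_n(t_n)\le\alpha$. Finally, $\sqrt n\|G^{t_n/\sqrt n}-G\|=|t_n|\sup_x|\int_{(-\infty,x]}h\,\mathrm dG|$, and the supremum is positive because $Gh^2=1$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{budget}]
If $B_n=o(n)$, every array with rows in $\mathcal S_n$ satisfies (C1) and, in the Kolmogorov-Smirnov case, (N). By Theorems \ref{main} and \ref{alt}, the test (\ref{test}) has both properties. Otherwise $B_n\ge2\varepsilon n$ along a subsequence, for some $\varepsilon\in(0,\frac14]$. Considering a point $x$ with $G(x)=\frac12$ shows that rows in $\mathcal V_n(\varepsilon)$ have $\|\sigma_n\|\ge\frac14$. So $\mathcal V_n(\varepsilon)\subset\mathcal S_n$ along the subsequence, and Theorem \ref{twice} shows that the two properties are incompatible.
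\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{func}]
The proof of Theorem \ref{main} a) does not use the form of $S_n$, so it gives the level. Let $\bK$ be an array with $d_n(\bF,\bK)\to0$. Then $\KK_n\to F$ uniformly, and $\sum_iw_iK_i$ has the same uniform limit as $\sum_iw_iF_i$. Thus, in the proof of Lemma \ref{comp}, $M_n$ converges uniformly to a map $M$, and $A$ is the closure of its range. Since $V$ and $V'$ are uniformly continuous, $V_n\circ M_n\overset{\mathrm d}{\to}V\circ M$ and $V_n'\circ M_n\overset{\mathrm d}{\to}V'\circ M$ in $\ell^\infty(\overline\R^m)$.

Apply the extended continuous mapping theorem to $\varphi\mapsto\|R(\FF_n+s_n\varphi)-R(\FF_n)\|/s_n$ and to the same map with $\KK_n$, noting that $s_n^2\le\omega_n\to0$. By differentiability, (\ref{lim}) holds with the continuous seminorm $N(\varphi)=\|R'(\varphi\circ M)\|$ on $C(A)$. So Lemma \ref{comp} a) and b) hold for all such $\bK$. Part c) holds if (N) is replaced by the assumption that no subsequence of $S_n(\FF_n)$ tends to zero in probability. Lemma \ref{det} uses only such arrays $\bK$ and a finite bound for $q_n$, which is now $2/s_n$. Lemma \ref{max} does not involve $S_n$. Hence b) follows as in Theorem \ref{main}. Part a) follows from $\hat c_n=O_P(1)$ and $\|R(\hat\FF_n)\|/s_n\ge\|R(\FF_n)\|/s_n-S_n(\FF_n)$.
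\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{boot}]
For each $n$ fix an arbitrary data point in $\Omega_n$. Then $\hat\bK$ is a deterministic array whose mixture $\hat\FF_n$ is within $\delta_n$ of $\FF_n$. It will be shown that $\bF\preceq\hat\bK$, and that $\hat\bK\preceq\bF$ under (C1) or (C2). As the data points are arbitrary, Lemma \ref{comp} a) and b) then give the assertions about $\check c_n$ uniformly on $\Omega_n$. The assertions about the test follow from Lemma \ref{conf}, Lemma \ref{comp} c) and the proof of Theorem \ref{alt} a).

For large $n$ one has $r_n<k$. Let $f\in\mathcal F_p$. There are $J\le(2\ell_n)^{mr_n}$ possible contexts, each of which is a rectangle. Let $\hat g(y_1,\dots,y_{r_n})$ be the mean of $f(X_i)$ over the indices whose context contains $(y_1,\dots,y_{r_n})$, and zero if there are none. With $\psi=(f(y_0)-\hat g(y_1,\dots,y_{r_n}))^2$,
\begin{equation*}
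v_{\hat\bK}(f)=\Lambda_\bX\psi,\qquad\Lambda_\bF\psi\ge v_\bF(f).
\end{equation*}
The function $\psi$ is a linear combination of indicators of rectangles in $\R^{m(r_n+1)}$, and the absolute values of the coefficients add up to at most $4J$. Since $\delta_n=O(n^{-1/2}\log^2n)$,
\begin{equation*}
|\Lambda_\bX\psi-\Lambda_\bF\psi|\le4J\,2^{m(r_n+1)}\delta_n=n^{-1/2+o(1)}.
\end{equation*}
Hence $\bF\preceq\hat\bK$.

Now assume (C1) or (C2), and take $r,g$ from Lemma \ref{pred}. For large $n$, $r\le r_n$. Let $f'$ be constant on each cell and equal there to one of the values of $f$ on that cell. If $f$ is not constant on a cell, then some side of the cell is an open interval containing the corresponding coordinate of one of the $p$ points defining $f$. Each such interval has empirical marginal mass at most $1/\ell_n$. So $f(X_i)\ne f'(X_i)$ for at most $pmn/\ell_n$ indices. The value $g(f'(X_{i+1}),\dots,f'(X_{i+r}))$ is a function of the context of $i$, and $\hat g$ minimizes the sum of squared errors among all such functions. With (\ref{transfer}),
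\begin{equation*}
v_{\hat\bK}(f)\le\Lambda_\bX\psi_{f,g}+\frac{4rpm}{\ell_n}\le v_\bF(f)+10\varepsilon+o(1)
\end{equation*}
uniformly in $f\in\mathcal F_p$. Hence $\hat\bK\preceq\bF$.
\end{proof}

\end{document}
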